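# One Constraint Can Force Tabular Capacity in Batch Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for batch policy learning under constraints need a function class that has small capacity and is nearly closed under Bellman updates. Le, Voloshin and Yue (2019) use one class both to propose policies and to evaluate them, and suggest that a rich enough class makes the closure error negligible. We show that the two requirements can be incompatible. For every discount factor we construct $N$-state problems with two actions, one constraint and concentration coefficient at most 4. In these problems, every class that approximates the value functions of its own greedy policies, to a small constant average error, has pseudo-dimension $\Omega(N)$. A lookup table matches this bound. The class may be arbitrary and may be designed with full knowledge of the problem. Without the constraint, a single function suffices. We also give a fixed driving problem on which no class of finite pseudo-dimension qualifies. For clipped neural networks, small inherent Bellman error requires capacity $\Omega(N)$ even for one fixed policy. The main step is to show that approximate policy iteration, when it switches between two costs, can store $\Omega(N)$ bits indefinitely despite adversarial errors.

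## 1 Introduction

We study how large a function class must be to support constrained learning from a fixed batch of transitions. Le, Voloshin and Yue (2019), henceforth LVY, approach this problem through a game between a policy and a vector of Lagrange multipliers. Fitted Q Iteration (FQI) proposes the greedy policy of a function in a class $\mathrm F$. Fitted Q Evaluation (FQE) then estimates the objective and the constraints of that policy, using the same class.

Their bounds involve a concentration coefficient, the pseudo-dimension of $\mathrm F$, and inherent Bellman errors. The end-to-end theorem sets the Bellman errors to zero, on the grounds that an expressive class can make them small at the price of more samples.

These errors are known not to be monotone in the class (Chen & Jiang, 2019). Still, a good class always exists when there is only one Bellman operator. One repeatedly adds the missing backups, and discounting ends the process after about one effective horizon (Jiang & Xie, 2025). Constrained learning has a feedback loop that this argument does not cover. A function added to evaluate a constraint has its own greedy policy, which must then be evaluated too. This leads to our question: *does every well-covered constrained problem admit a class of moderate capacity that can evaluate its own greedy policies?*

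The answer is no. The difficulty is that errors are measured on average. At each update, the designer of $\mathrm F$ may corrupt a constant fraction of the states, and may use that freedom to keep the class small. We build problems in which the next updates repair any such corruption. Our contributions are:

- We prove that one constraint can raise the necessary capacity from a single function to pseudo-dimension $\Theta(N)$, at a tolerance independent of $N$. The bound holds under a realizability condition weaker than Bellman completeness, with no structural assumption on the class.
- We derive this from a property of policy iteration. Under alternating costs it can have $2^{\Omega(N)}$ regimes that stay separated forever, even with errors at every step.
- For classes closed under thresholding, such as clipped networks, we prove the same capacity bound for the inherent Bellman error of a single policy with on-policy data.
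- We identify two ways around the first bound. Separate classes for FQI and FQE can always be small. A single class can be small if transition densities are bounded, and its dependence on the density bound is optimal.

These results bound the capacity that the assumptions demand, and hence the sample size that the guarantees require. They are not lower bounds on the error of every learning algorithm.

## 2 Problem Formulation

Consider an MDP with states $\mathrm X$, finitely many actions $\mathrm A$, transition kernel $p$, discount $\gamma\in(0,1)$ and initial distribution $\chi$. The objective cost $c$ and the constraint costs $g_1,\dots,g_m$ take values in $[0,1]$. The task is to minimize the discounted objective subject to upper bounds on the discounted constraint costs. The values of those bounds play no role below. When $m=1$ we write $g=g_1$.

Policies are stationary and may be randomized. For a cost $r$, let $Q_r^\pi$ be the action-value function of $\pi$. It is the fixed point of
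$$\mathbb T_r^\pi f=r+\gamma P^\pi f,\qquad (P^\pi f)(x,a)=\mathbb E[f(x',\pi)\mid x,a].$$
The data have state-action distribution $\mu$, with state marginal $\mu_{\mathrm X}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken under $\mu$. A *class* is a nonempty set $\mathrm F$ of measurable functions $\mathrm X\times\mathrm A\to[0,\bar V]$, and $\dim_{\mathrm F}$ is its pseudo-dimension.

The concentration coefficient is $\beta_\mu=(1-\gamma)^2\sum_{k\ge1}k\gamma^{k-1}\beta_\mu(k)$. Here $\beta_\mu(k)$ is the largest density, relative to $\mu$, that a sequence of policies can produce at time $k$.

### 2.1 Classes That Evaluate Their Own Policies

Measure how far $\pi$ is from being greedy for $f$ by
$$\operatorname{Reg}(\pi,f)=\mathbb E_{x\sim\mu_{\mathrm X}}\big[f(x,\pi)-\min_a f(x,a)\big].$$

**Definition 1 (closed class).** A class $\mathrm F$ is *$\epsilon$-closed* if every $f\in\mathrm F$ has a policy $\pi_f$ such that $\operatorname{Reg}(\pi_f,f)\le\epsilon$ and
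$$\inf_{f'\in\mathrm F}\|f'-Q_r^{\pi_f}\|_1<\epsilon\qquad\text{for all }r\in\{c,g_1,\dots,g_m\}.$$

The designer chooses $\pi_f$. Any tie-breaking rule is allowed, as is a softmax with temperature at most $\epsilon/\log|\mathrm A|$.

### 2.2 Examples of Closure Conditions

**Inherent Bellman evaluation error.** The FQE bound of LVY (their Theorem 4.2) depends on
$$d_{\mathrm F}^{\pi,r}=\sup_{f\in\mathrm F}\inf_{f'\in\mathrm F}\|f'-\mathbb T_r^\pi f\|_2 .$$
They define it with the distribution of $\pi$, but their proof uses $\mu$. We follow the proof.

Their Assumption 2 asks this error to vanish for the policies that their algorithm returns. Those policies depend on the data. The usual data-independent form asks for small error at the greedy policy of every $f\in\mathrm F$ (Antos et al., 2008). In our instances this form implies Definition 1, by Lemma 2 below. Theorems 2 and 4 concern this form. Theorem 3 has only one policy, so it applies under either reading.

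**Realizability for the actor's policies.** LVY also instantiate their method with least-squares policy iteration. Its analysis asks the class to approximate the values of its greedy policies (Lazaric et al., 2012). Later constrained methods assume realizability over the actor's whole policy class (Hong et al., 2024; Ko et al., 2025). This creates the same loop whenever the actor can be nearly greedy for each critic.

**No constraints.** If $m=0$, then $\mathrm F=\{Q^*\}$ is $\epsilon$-closed for every $\epsilon>0$, and its inherent Bellman errors vanish.

### 2.3 Closure and Policy Iteration

Let $m=1$. A *schedule* is a finite word $r_1\cdots r_k$ over $\{c,g\}$. An *$\eta$-run* along it is a sequence of policies $\pi_0,\dots,\pi_k$, with $\pi_0$ arbitrary, such that
$$\operatorname{Reg}\big(\pi_i,\,Q_{r_i}^{\pi_{i-1}}\big)\le\eta\qquad(1\le i\le k).$$
Each step is an approximate greedy step in the sense of Kakade and Langford (2002). A closed class supplies a run along every schedule. It therefore suffices to find many schedules whose runs must end far apart.

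Schedules can also be read as sequences of multipliers. With the constraint cost $g'=(1+g-c)/2$, the Lagrangian cost $c+\lambda g'$ equals $c$ at $\lambda=0$ and $g+1$ at $\lambda=2$.

## 3 Proposed Construction

### 3.1 A General Template

Take a Markov kernel $P$ on a space $Z$, a stationary distribution $\nu$, and a number $\theta\in(0,1/4]$. The associated *lane MDP* has states $(z,s)\in Z\times\{\pm1\}$ and actions $a\in\{\pm1\}$. The component $z$ moves according to $P$. Independently, the next lane $s'$ equals $a$ with probability $(1+\theta)/2$.

Under both $\chi$ and $\mu$, the component $z$ has law $\nu$ and the other coordinates are independent and uniform. Thus $\mu$ is the stationary distribution of the uniformly random policy. Under any policy $z$ keeps the law $\nu$, so $\beta_\mu\le4$.

Each cost has the form
$$r(z,s,a)=\alpha_r(z)\,\mathbf 1\{a\ne s\}+\tfrac12\big(|u_r(z)|-u_r(z)a\big),\qquad \alpha_r\ge0,\quad \alpha_r+|u_r|\le1 .$$
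Here $\alpha_r$ is a charge for changing lanes and $u_r$ is a lane preference. Given $\pi$ and $r$, write $Q=Q_r^\pi$ and $V(z,s)=Q(z,s,\pi)$, and define
$$\Delta(z,s)=Q(z,s,-1)-Q(z,s,1),\qquad W(z)=V(z,-1)-V(z,1).$$
The greedy action is the sign of the gap $\Delta$. For a pattern $b:Z\to\{\pm1\}$, the probability that $\pi$ departs from $b$ at $z$ is
$$e_{\pi,b}(z)=\tfrac12\sum_{s}\pi(-b(z)\mid z,s).$$

**Lemma 1 (action gaps).** For every $\pi,r,b,z,s$:

(a) $\Delta(z,s)=\alpha_r(z)s+u_r(z)+\gamma\theta\,(PW)(z)$.

(b) $|W(z)|\le\alpha_r(z)+|u_r(z)|+4\theta/3\le4/3$.

(c) $|W(z)-\alpha_r(z)b(z)|\le3e_{\pi,b}(z)$.

(d) If $\alpha_r(z)=1/4$ and $u_r(z)=3b(z)/4$, then $b(z)\Delta(z,s)\ge1/6$.

So evaluation under $r$ reads the old policy wherever $\alpha_r>0$. Improvement then writes a threshold function of what was read, wherever $\alpha_r$ is small. Two costs allow the reading and writing locations to alternate.

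**Lemma 2 (from runs to classes).** In a lane MDP with costs $c$ and $g$:

(a) Suppose every $f\in\mathrm F$ has a greedy policy $\pi$ with $d_{\mathrm F}^{\pi,r}<(1-\gamma)\epsilon/4$ for both costs. Then $\mathrm F$ is $\epsilon$-closed.

(b) Let $\mathcal S$ be a set of schedules. Suppose that $\eta$-runs along distinct members of $\mathcal S$ always end in policies with $\|Q_c^\pi-Q_c^{\pi'}\|_1\ge\eta$. Then every $(\eta/3)$-closed class contains $|\mathcal S|$ functions at pairwise $L^1$ distance greater than $\eta/3$.

Both lemmas are proved in Appendix A.

### 3.2 Our Main Instance

A shift register would force many patterns if no errors were allowed. With average errors, erasing one of its cells is nearly free. We therefore store the pattern in an expander code with a large symmetry group. Fix $\delta=10^{-4}$.

**The code.** Let $\Gamma$ be a finite group, whose elements we call vertices. Let $\sigma_1,\dots,\sigma_D$ be a list of generators with $\sigma_{\bar\imath}=\sigma_i^{-1}$, where $i\mapsto\bar\imath$ is an involution without fixed points. Define the averaging operator $(M\phi)(v)=D^{-1}\sum_i\phi(v\sigma_i)$. For a linear code $\Sigma\subset\mathbb F_2^D$, put
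$$\Omega=\{y\in\Sigma^\Gamma:\ y_v(i)=y_{v\sigma_i}(\bar\imath)\text{ for all }v,i\}.$$
The translations $(h\cdot y)_v=y_{h^{-1}v}$, for $h\in\Gamma$, preserve $\Omega$.

**Lemma 3 (a symmetric code).** There are a constant $D$ and a linear code $\Sigma\subset\mathbb F_2^D$, with distance at least $D/30$ and no identically zero coordinate, for which arbitrarily large groups $\Gamma$ satisfy the following.

(a) If $\phi:\Gamma\to[0,1]$ has mean at most $3\delta$, then $M\phi\le9\delta$ at all but $\delta|\Gamma|$ vertices.

(b) Distinct words of $\Omega$ differ at $(1/30-\delta)|\Gamma|$ or more vertices.

(c) The translates of some $\omega\in\Omega$ span a space $\Omega_0$ of dimension at least $|\Gamma|/4$.

(Proof in Appendix B.)

**The two moves.** Put $J=D+1$. Define instructions $O_0y=y+\omega$ and $O_jy=\sigma_j\cdot y$ for $1\le j\le D$. A *configuration* is a pair $q=(j,y)\in\mathbb Z_J\times\Omega_0$. One move skips the current instruction, and the other executes it:
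$$A_c(j,y)=(j+1,y),\qquad A_g(j,y)=(j+1,O_jy).$$

Every $(0,y)$ with $y\in\Omega_0$ is reachable from $(0,0)$. Indeed, $J$ moves can apply any one instruction and return the pointer to $0$. Translating by $h^{-1}$, adding $\omega$ and translating by $h$ adds $h\cdot\omega$.

**The chain.** Let $H=\mathbb Z_J\times\Gamma\times\Sigma$, and let $E_c,E_g$ be two copies of $\mathbb Z_J\times\Gamma\times[D]\times\mathbb F_2$. These three *layers* form $Z$. The measure $\nu$ gives them masses $1/2,1/4,1/4$ and is uniform within each. The points of a layer with given first coordinates $(j,v)$ form a *cell*.

A configuration $q=(j,y)$ has a $\pm1$ pattern $h_q$ on $H$ and a $\pm1$ pattern $b_q$ on each $E_r$:
$$h_q(j',v,w)=1\iff j'=j,\ w=y_v;\qquad b_q(j',v,i,\xi)=1\iff j'=j,\ \xi=y_v(i).$$

The moves also act as permutations of $H$:
$$A_c(j,v,w)=(j+1,v,w),\qquad A_g(j,v,w)=\begin{cases}(1,\,v,\,w+\omega_v)&j=0,\\ (j+1,\,\sigma_jv,\,w)&j\ne0.\end{cases}$$
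They map cells onto cells, and $h_q\circ A_r^{-1}=h_{A_rq}$. The kernel $P$ is as follows.

- From $(j,v,i,\xi)\in E_r$, draw $w\in\Sigma$ uniformly subject to $w(i)=\xi$. Go to $A_r^{-1}(j,v,w)\in H$.
- From $(j,v,w)\in H$, draw $i\in[D]$ and $r\in\{c,g\}$ uniformly. Go to $(j,v\sigma_i,\bar\imath,w(i))\in E_r$.

Each coordinate of a uniform word of $\Sigma$ is a uniform bit, so $\nu P=\nu$.

**The costs.** Set $\theta=10^{-3}$ and $\kappa=10^{-3}\gamma\theta$. For $r\in\{c,g\}$, let $\bar r$ denote the other cost.

| Layer | $\alpha_r$ | $u_r$ |
|---|---|---|
| $E_r$ | $0$ | $\gamma\theta\kappa\,(1-2/\lvert\Sigma\rvert)$ |
| $E_{\bar r}$ | $1/4$ | $\frac34\,b_{(0,0)}$ |
| $H$ | $\kappa$ | $-\frac{\gamma\theta}{8}\cdot\frac{29}{30}$ |

The resulting lane MDP is our *main instance*. It has $N=2|Z|=\Theta(|\Gamma|)$ states.

## 4 Theoretical Analysis

### 4.1 Memory of Approximate Policy Iteration

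**Theorem 1 (policy iteration need not forget).** For every $\gamma\in(0,1)$ there is $\eta>0$, independent of $N$, with the following property. The main instance has a set $\mathcal S$ of at least $2^{\eta N}$ schedules such that, for all distinct $\rho,\rho'\in\mathcal S$ and all $k\ge0$, any $\eta$-runs along $\rho(cg)^k$ and $\rho'(cg)^k$ end in policies satisfying
$$\|Q_c^{\pi}-Q_c^{\pi'}\|_1\ge\eta .$$
(Proof in Appendix C.)

Value iteration behaves differently. Two exact runs of value iteration that share their last $k$ costs are within $\gamma^k\bar V$ of each other.

### 4.2 Capacity Lower Bounds

We use Corollary 3 of Haussler (1995). Under any probability measure, an $\epsilon$-separated subset of $\mathrm F$ in $L^1$ has at most
$$e(\dim_{\mathrm F}+1)(2e\bar V/\epsilon)^{\dim_{\mathrm F}}\le e\,(4e\bar V/\epsilon)^{\dim_{\mathrm F}}\tag{1}$$
elements. Theorem 1, Lemma 2 and (1) give our main result, with $\epsilon=\eta/3$.

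**Theorem 2 (one constraint forces tabular capacity).** For every $\gamma\in(0,1)$ there is $\epsilon>0$ such that, for infinitely many $N$, some $N$-state MDP with two actions, one constraint and $\beta_\mu\le4$ has the following property. Every $\epsilon$-closed class contains at least $2^{3\epsilon N}$ functions at pairwise $L^1$ distance greater than $\epsilon$, and hence
$$\dim_{\mathrm F}\ \ge\ \frac{2\epsilon N-1}{\log(4e\bar V/\epsilon)} .$$
Every class of smaller pseudo-dimension has a greedy policy $\pi$ and a cost $r$ with $d_{\mathrm F}^{\pi,r}\ge(1-\gamma)\epsilon/4$.

The lookup table has pseudo-dimension $2N$ and is exactly closed, so the order in $N$ is optimal. The theorem produces a packing, so replacing pseudo-dimension by log-cardinality or metric entropy does not help. The sample size in the bounds of LVY is at least proportional to $\dim_{\mathrm F}$. On these instances, a bound of that form covering all greedy policies either keeps a constant error term or asks for $\Omega(N)$ samples.

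For common architectures, one fixed policy already has this effect. Call $\mathrm F$ *threshold-closed* if $\bar V\,\mathbf 1\{f>t\}$ lies in the closure of $\mathrm F$ for every $f\in\mathrm F$ and $t\in\mathbb R$. Take any family that is invariant under the maps $f\mapsto af+b$ with $a\ge0$, and clip its outputs to $[0,\bar V]$. Letting $a\to\infty$ shows that the result is threshold-closed. Examples are networks with an unconstrained affine output layer, linear models with an intercept, and state aggregations.

**Theorem 3 (capacity needed for one policy).** For every $\gamma\in(0,1)$ there is $\epsilon'>0$ such that, for infinitely many $N$, some $N$-state MDP with one action and $\beta_\mu=1$ has the following property. With $\bar V=1/(1-\gamma)$, every threshold-closed class with $d_{\mathrm F}^{\pi,c}<\epsilon'$ has $\dim_{\mathrm F}=\Omega(N)$. The implied constant depends only on $\gamma$. (Proof in Appendix D.)

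In this instance $\mu$ is the distribution of the evaluated policy, and the evaluation and optimality operators coincide. The theorem therefore applies to both inherent errors exactly as LVY define them.

### 4.3 When Small Classes Exist

The next two facts use standard arguments and show what Theorem 2 depends on. Let the multipliers satisfy $\lambda\ge0$ and $\|\lambda\|_1\le B$. Put $\bar V=(1+B)/(1-\gamma)$, and let $\epsilon\in(0,1)$.

**Proposition 1 (two classes suffice).** Let $K=\lceil\log(\bar V/\epsilon)/(1-\gamma)\rceil$ and fix a tie-breaking rule. Every constrained MDP has finite classes $\mathrm F_1,\mathrm F_2$ with
$$\log|\mathrm F_1|\le Km\log(1+2B/\epsilon),\qquad \log|\mathrm F_2|\le K\log\big((m+1)|\mathrm F_1|\big),$$
and the following properties in supremum norm. The class $\mathrm F_1$ is closed within $2\epsilon$ under the optimality operator of every cost $c+\lambda^\top g$. The class $\mathrm F_2$ is closed within $\epsilon$ under $\mathbb T_r^\pi$, for every $r\in\{c,g_1,\dots,g_m\}$ and every $\pi$ greedy for a member of $\mathrm F_1$.

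**Proposition 2 (bounded densities suffice).** Suppose $p(\cdot\mid x,a)\le L\,\mu_{\mathrm X}$ for all $x,a$. Then some $\epsilon$-closed class has $\dim_{\mathrm F}\le m+1+L\bar V^2/\epsilon^2$, and all its inherent Bellman errors are below $\epsilon$.

Both are proved in Appendix E. The main instance has $L=O(N)$, so Theorem 2 shows that the linear dependence on $L$ is optimal. It also shows that $\beta_\mu$ cannot take the place of $L$.

## 5 A Driving Example

The obstruction also occurs in a problem with a short description. A car has a noisy preview $y\in\{\pm1\}^{\mathbb N}$ of the road, where $y_1$ is the correct lane now. At each step the preview shifts forward by one place, and each entry flips independently with probability $1/3$. The loss of a step is
$$\tfrac34\,\mathbf 1\{a\ne y_1\}+\tfrac14\,\mathbf 1\{a\ne s\}.$$
It is charged to the objective on even road segments and to the constraint on odd ones.

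Formally, this is the lane MDP with $Z=\{0,1\}\times\{\pm1\}^{\mathbb N}$, an alternating first coordinate, uniform $\nu$ and $\theta=1/4$. Its state space can be identified with a Cantor set in $\mathbb R$.

**Theorem 4 (no class of finite capacity).** In the driving problem, no class of finite pseudo-dimension is $\epsilon$-closed for $\epsilon=6\cdot10^{-8}\gamma$. In particular, every such class has a greedy policy $\pi$ and a cost $r$ with $d_{\mathrm F}^{\pi,r}\ge(1-\gamma)\epsilon/4$. (Proof in Appendix F.)

Improving the policy that follows $y_k$ gives the policy that follows $y_{k+1}$. The noise spreads any small set of mistakes so thinly that the next greedy step removes most of them.

## 6 Other Related Work

**Bellman completeness.** Munos and Szepesvári (2008) show that the inherent Bellman error can be made small under smoothness conditions on the transitions. Chen and Jiang (2019) relate completeness of state aggregations to bisimulation. They use two-valued test functions, as we do in Theorem 3. Proposition 1 adapts the completion described by Jiang and Xie (2025). Dong et al. (2020) give simple dynamics whose optimal value functions need large shallow networks. Theorems 2 and 4 differ in allowing every class, including classes that contain the optimal value functions. We know of no earlier capacity lower bound for unrestricted approximately closed classes.

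**Learning with imperfect closure.** Foster et al. (2022) prove that realizability and concentration alone do not permit efficient batch learning. Golowich and Moitra (2024) determine the effect of a given inherent Bellman error for linear classes under partial coverage. Zanette (2023) and van der Laan and Kallus (2025) obtain evaluation guarantees without completeness. These works take the class as given, whereas we minimize over classes.

**Fault-tolerant computation.** Storing a codeword and repairing it repeatedly goes back to Taylor (1968). Chilappagari and Vasić (2007) treat adversarial faults with expanders. Our code and its local decoder follow Tanner (1981), Sipser and Spielman (1996) and Zémor (2001). Symmetric codes on Cayley graphs appear in Kaufman and Wigderson (2016) and Kaufman and Lubotzky (2012). Self-correction through hypercontractivity appears in Gopalan et al. (2016). Circuits have been simulated by exact policy iteration (Fearnley & Savani, 2015) and by equilibria of discounted games (Daskalakis et al., 2023). Our contribution is to make evaluation and improvement perform the error correction themselves, at a fixed discount and with a constant number of states per stored bit.

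## 7 Discussion

A concentration assumption does not ensure that one class can be both small and able to evaluate its greedy policies. With one constraint, the necessary capacity can be that of a lookup table, or infinite. A general guarantee therefore needs something further, such as smooth transitions, separate classes for learning and evaluation, or an error measure restricted to the iterates actually produced.

We do not claim that the algorithm of LVY performs badly on our instances. It recomputes each best response by value iteration, which forgets its starting point. Theorem 1 does suggest care with variants that replace this computation by a single warm-started improvement step.

The constants in Theorems 1–3 are extremely small, because the expanders have large degree. We have not determined the optimal dependence of capacity on the tolerance. We also do not know whether random sparse MDPs show the same behavior.

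## References

Antos, A., Szepesvári, C., and Munos, R. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

Chen, J. and Jiang, N. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.

Chilappagari, S. K. and Vasić, B. Fault tolerant memories based on expander graphs. *IEEE Information Theory Workshop*, 2007.

Daskalakis, C., Golowich, N., and Zhang, K. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.

Dong, K., Luo, Y., Yu, T., Finn, C., and Ma, T. On the expressivity of neural networks for deep reinforcement learning. *ICML*, 2020.

Fearnley, J. and Savani, R. The complexity of the simplex method. *STOC*, 2015.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.

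Golowich, N. and Moitra, A. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686, 2024.

Gopalan, P., Nisan, N., Servedio, R., Talwar, K., and Wigderson, A. Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. *ITCS*, 2016.

Haussler, D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

Hong, K., Li, Y., and Tewari, A. A primal-dual-critic algorithm for offline constrained reinforcement learning. *AISTATS*, 2024.

Jiang, N. and Xie, T. Offline reinforcement learning in large state spaces: Algorithms and guarantees. arXiv:2510.04088, 2025.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Kaufman, T. and Lubotzky, A. Edge transitive Ramanujan graphs and symmetric LDPC good codes. *STOC*, 2012.

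Kaufman, T. and Wigderson, A. Symmetric LDPC codes and local testing. *Combinatorica*, 2016.

Ko, S., Tewari, A., and Hong, K. Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506, 2025.

Lazaric, A., Ghavamzadeh, M., and Munos, R. Finite-sample analysis of least-squares policy iteration. *JMLR*, 2012.

Le, H. M., Voloshin, C., and Yue, Y. Batch policy learning under constraints. *ICML*, 2019.

Lubotzky, A. *Discrete Groups, Expanding Graphs and Invariant Measures*. Birkhäuser, 1994.

Munos, R. and Szepesvári, C. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Sipser, M. and Spielman, D. Expander codes. *IEEE Trans. Inform. Theory*, 1996.

Tanner, R. M. A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory*, 1981.

Taylor, M. G. Reliable information storage in memories designed from unreliable components. *Bell System Technical Journal*, 1968.

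van der Laan, L. and Kallus, N. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2025.

Zanette, A. When is realizability sufficient for off-policy reinforcement learning? *ICML*, 2023.

Zémor, G. On expander codes. *IEEE Trans. Inform. Theory*, 2001.

## Appendix A. Preliminaries on Lane MDPs

### A.1 Action Gaps: Proof of Lemma 1

The Bellman equation reads
$$Q(z,s,a)=r(z,s,a)+\gamma\,\mathbb E_{z'\sim P(z,\cdot)}\Big[\tfrac{1+\theta}2V(z',a)+\tfrac{1-\theta}2V(z',-a)\Big].$$
Subtracting the equations for the two actions gives (a).

The four numbers $Q(z,\cdot,\cdot)$ lie in an interval of length $\alpha_r(z)+|u_r(z)|+\theta\|W\|_\infty$. So do $V(z,1)$ and $V(z,-1)$. Hence $\|W\|_\infty\le1+\theta\|W\|_\infty$, which gives $\|W\|_\infty\le4/3$. This proves (b), and also $|\Delta|\le4/3$.

For (c), write $b=b(z)$. The continuation term does not depend on $s$, so $Q(z,-1,b)-Q(z,1,b)=\alpha_r(z)b$. Moreover,
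$$|V(z,s)-Q(z,s,b)|\le\tfrac43\,\pi(-b\mid z,s).$$
Summing over $s$ bounds the error in (c) by $\frac83e_{\pi,b}(z)$.

For (d), parts (a) and (b) give $b\Delta\ge\frac34-\frac14-\frac13=\frac16$. ∎

We will also use two immediate inequalities. Suppose the gap of $Q$ satisfies $b(z)\Delta(z,s)\ge t>0$ for all $z\in S$ and both $s$. Each departure from $b$ on $S$ then costs at least $t$, so every policy $\pi'$ satisfies
$$t\int_Se_{\pi',b}\,d\nu\le\operatorname{Reg}(\pi',Q).\tag{2}$$
If in addition the gap of $Q'$ satisfies $b\Delta'\le-t$ on $S$, then $\sum_a|Q-Q'|\ge2t$ there. Therefore
$$\|Q-Q'\|_1\ge t\,\nu(S).\tag{3}$$

### A.2 From Runs to Classes: Proof of Lemma 2

(a) Fix such a policy $\pi$, a cost $r$, and a number $d$ with $d_{\mathrm F}^{\pi,r}<d<(1-\gamma)\epsilon/4$. Choose $f_0,f_1,\ldots\in\mathrm F$ with $\|f_{k+1}-\mathbb T_r^\pi f_k\|_1\le d$.

The measure $\mu(P^\pi)^j$ has $z$-marginal $\nu$, so it is at most $4\mu$. Thus $(P^\pi)^j$ has norm at most 4 on $L^1(\mu)$. Unrolling the recursion gives
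$$\|f_k-Q_r^\pi\|_1\le\frac{4d}{1-\gamma}+\gamma^k\|f_0-Q_r^\pi\|_\infty ,$$
which is below $\epsilon$ for large $k$.

(b) Put $\epsilon=\eta/3$ and $\Pi=\{\pi_f:f\in\mathrm F\}$. Given $\pi\in\Pi$ and a cost $r$, let $Q=Q_r^\pi$ and choose $f\in\mathrm F$ with $\|f-Q\|_1<\epsilon$. If $a^*$ minimizes $Q(x,\cdot)$, then, since there are two actions,
$$Q(x,\pi_f)-Q(x,a^*)\le f(x,\pi_f)-f(x,a^*)+\sum_a|f-Q|(x,a).$$
Averaging over $x$ gives $\operatorname{Reg}(\pi_f,Q)\le\epsilon+2\epsilon=\eta$.

So every schedule has an $\eta$-run inside $\Pi$. For each schedule in $\mathcal S$, take the last policy $\pi$ of such a run and a member of $\mathrm F$ at distance less than $\epsilon$ from $Q_c^\pi$. These members are more than $\eta-2\epsilon=\epsilon$ apart. ∎

## Appendix B. The Code: Proof of Lemma 3

We use the following results of Kazhdan and Margulis (see Lubotzky, 1994, Chapters 3–4). A subgroup of finite index in $\mathrm{SL}_3(\mathbb Z)$ is finitely generated and has property (T). For a fixed finite symmetric generating set of such a group, the Cayley graphs of its finite quotients have a uniform spectral gap.

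Let $\Lambda$ be the kernel of $\mathrm{SL}_3(\mathbb Z)\to\mathrm{SL}_3(\mathbb Z/3\mathbb Z)$. Fix a finite symmetric generating set $S$ of $\Lambda$ that contains the identity. Let $\Gamma$ be the image of $\Lambda$ modulo $3^k$. It is a subgroup of the 3-group of matrices congruent to $I$ modulo 3, so its order is odd. It contains an elementary matrix of order $3^{k-1}$, so these orders are unbounded.

Since $S$ contains the identity, averaging over $S$ has norm at most some $\varrho<1$ on mean-zero functions, uniformly in $k$. Let $\sigma_1,\dots,\sigma_D$ list all words of length $n$ over $S$, followed by their inverses. Pair each word with its listed inverse. Then $D=2|S|^n$, and $M$ has norm at most $\varrho^n$ on mean-zero functions.

Fix $n$ so large that $\varrho^n\le\delta$ and that there is a linear code $\Sigma\subset\mathbb F_2^D$ of dimension at least $3D/4$ and distance at least $D/30$. The Gilbert–Varshamov bound provides such a code for large $D$, because the binary entropy of $1/30$ is below $1/4$. Replace any identically zero coordinate by a copy of a nonzero one. This reduces neither the dimension nor the distance.

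(a) The variance of $M\phi$ is at most $\delta^2\,\mathbb E\phi^2\le3\delta^3$. By Chebyshev's inequality, $M\phi>9\delta$ on a fraction at most $3\delta^3/(6\delta)^2\le\delta$ of the vertices.

(b) Let $y\in\Omega$ be nonzero, and let $U=\{v:y_v\ne0\}$ have density $a$. Each $v\in U$ has at least $D/30$ indices $i$ with $y_v(i)=1$. For each of them $v\sigma_i\in U$. Hence
$$a/30\le\mathbb E[\mathbf 1_U\,M\mathbf 1_U]\le a^2+\delta a,$$
and so $a\ge1/30-\delta$. Apply this to the difference of two words.

(c) The definition of $\Omega$ imposes $D|\Gamma|/2$ equations on a space of dimension at least $3D|\Gamma|/4$. So $\dim\Omega\ge D|\Gamma|/4$.

The space $\Omega$ is a submodule of the free module $\mathbb F_2[\Gamma]^D$. Since $|\Gamma|$ is odd, Maschke's theorem makes it a direct summand. It is therefore generated by $D$ elements, namely the projections of the free generators. One of them generates a submodule of dimension at least $|\Gamma|/4$. ∎

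## Appendix C. Memory of Policy Iteration: Proof of Theorem 1

Put $R=8DJ|\Sigma|$. Every point of $Z$ has mass at least $1/(R|\Gamma|)$, so $N\le2R|\Gamma|$. Define
$$\zeta=\frac{\kappa}{3|\Sigma|},\qquad\Delta_0=\frac{\gamma\theta\kappa}{|\Sigma|},\qquad\eta=\frac{\delta\zeta\Delta_0}{R}.$$
None of these depends on $\Gamma$, and $\zeta\le\delta$.

Fix a layer and a configuration $q$. Let $b$ be the pattern of $q$ on that layer.

- A policy $\pi$ *stores $q$ with loss $\ell$* if, for each $j$, all but $\ell|\Gamma|$ of the cells $(j,v)$ satisfy $e_{\pi,b}\le\zeta$ at every point.
- A function $Q$ *displays $q$ with loss $\ell$* if, for each $j$, all but $\ell|\Gamma|$ of the cells $(j,v)$ satisfy $b\Delta\ge\Delta_0$ at every point and for both $s$.

In either case, call the cells that satisfy the inequality *good* and the others *bad*.

**Step 1: improvement adds little loss.** *If $Q$ displays $q$ with loss $\ell$ and $\operatorname{Reg}(\pi',Q)\le\eta$, then $\pi'$ stores $q$ on the same layer with loss $\ell+\delta$.*

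Apply (2) with $t=\Delta_0$ to the union of the cells that are good for $Q$. Each of them that is bad for $\pi'$ contributes more than $\zeta\Delta_0/(R|\Gamma|)$ to the left side. So there are at most $\delta|\Gamma|$ such cells.

**Step 2: making a move.** *If $\pi$ stores $q$ on $H$ with loss $2\delta$, then $Q_r^\pi$ displays $A_rq$ on $E_r$ with loss $2\delta$.*

At $(j,v,i,\xi)\in E_r$, the value $Ph_q$ is the average of $h_{A_rq}(j,v,w)$ over the $|\Sigma|/2$ words with $w(i)=\xi$. Exactly one term equals $1$ if $b_{A_rq}=1$, and none does otherwise. Hence on $E_r$,
$$1-\frac2{|\Sigma|}+Ph_q=\frac2{|\Sigma|}\,b_{A_rq}.\tag{4}$$

All successors of the cell $(j,v)$ of $E_r$ lie in one cell $(j-1,v')$ of $H$, and $v\mapsto v'$ is a bijection. If that cell is good, Lemma 1(c) gives $|W-\kappa h_q|\le3\zeta=\kappa/|\Sigma|$ on it. Lemma 1(a) and (4) then give
$$b_{A_rq}\,\Delta\ \ge\ \gamma\theta\kappa\Big(\frac2{|\Sigma|}-\frac1{|\Sigma|}\Big)=\Delta_0 .$$

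**Step 3: correcting errors.** *If $\pi$ stores $q$ on $E_{\bar r}$ with loss $3\delta$, then $Q_r^\pi$ displays $q$ on $H$ with loss $\delta$.*

Write $q=(j_0,y)$. For $z=(j,v,w)\in H$, put
$$\Psi(z)=\frac1D\sum_ib_q\big(j,v\sigma_i,\bar\imath,w(i)\big).$$
Since $y\in\Omega$, the $i$-th term equals $1$ exactly when $j=j_0$ and $w(i)=y_v(i)$. The distance of $\Sigma$ gives
$$\Psi(z)=1\ \text{ if }h_q(z)=1,\qquad\Psi(z)\le\tfrac{28}{30}\ \text{ if }h_q(z)=-1.\tag{5}$$

Fix $j$, and let $U$ be the set of vertices $v$ whose cell $(j,v)$ in $E_{\bar r}$ is bad. By Lemma 3(a), all but $\delta|\Gamma|$ vertices satisfy $M\mathbf 1_U(v)\le9\delta$. Take such a vertex $v$ and any $z=(j,v,w)$. The average of $e_{\pi,b_q}$ over the successors of $z$ in $E_{\bar r}$ is at most $\zeta+9\delta\le10\delta$.

On $E_{\bar r}$ we have $|W-b_q/4|\le3e_{\pi,b_q}$ by Lemma 1(c). On $E_r$ we have $|W|\le2\theta$ by Lemma 1(b), whatever the policy does there. Each of these layers is entered with probability $1/2$, so
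$$\big|PW(z)-\tfrac18\Psi(z)\big|\le15\delta+\theta .$$
Combining this with Lemma 1(a) and (5),
$$h_q(z)\Delta(z,s)\ \ge\ \frac{\gamma\theta}8\Big(\frac1{30}-120\delta-8\theta-\frac{8\kappa}{\gamma\theta}\Big)=\frac{\gamma\theta}8\Big(\frac1{30}-0.028\Big)\ \ge\ \Delta_0 .$$

**Step 4: the schedules.** By Lemma 1(d), the function $Q_g^{\pi_0}$ displays $(0,0)$ on $E_c$ with loss $0$, for every $\pi_0$. By Steps 1 and 3, every $\eta$-run along $gg$ therefore ends in a policy that stores $(0,0)$ on $H$ with loss $2\delta$.

Suppose the current policy stores $q$ on $H$ with loss $2\delta$, and the next two letters are $r\bar r$. After the first letter, the policy stores $A_rq$ on $E_r$ with loss $3\delta$, by Steps 2 and 1. After the second, it stores $A_rq$ on $H$ with loss $2\delta$, by Steps 3 and 1.

For each $y\in\Omega_0$, fix a sequence of moves from $(0,0)$ to $(0,y)$. Let $\rho_y$ be $gg$ followed by one pair $r\bar r$ for each move $A_r$. Every $\eta$-run along $\rho_y(cg)^k$ then ends in a policy $\pi$ that stores $(k,y)$ on $H$ with loss $2\delta$. By Step 2, $Q_c^\pi$ displays $(k+1,y)$ on $E_c$ with loss $2\delta$.

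**Step 5: separation.** Let $y\ne y'$, and let $\pi,\pi'$ be the last policies of the corresponding runs. By Lemma 3(b), at least $(1/30-5\delta)|\Gamma|\ge|\Gamma|/40$ vertices $v$ have $y_v\ne y'_v$ and have a cell $(k+1,v)$ that is good for both $Q_c^\pi$ and $Q_c^{\pi'}$. Each such cell contains a point where the two patterns differ. By (3),
$$\|Q_c^\pi-Q_c^{\pi'}\|_1\ge\frac{\Delta_0}{40R}\ge\eta .$$
Finally, $|\Omega_0|\ge2^{|\Gamma|/4}\ge2^{N/(8R)}\ge2^{\eta N}$. ∎

## Appendix D. One Fixed Policy: Proof of Theorem 3

Use the chain $(Z,P)$ of Section 3.2 by itself, with one action and $\chi=\mu=\nu$. Stationarity gives $\beta_\mu=1$, and $N=|Z|\le R|\Gamma|$. Put
$$\kappa'=\frac{1-\gamma}{1000|\Sigma|},\qquad U_0=E_g\cup\{z\in H:h_{(0,0)}(z)=1\},\qquad c=\gamma\bar V\kappa'\,\mathbf 1_{U_0},\qquad\epsilon'=\frac{\gamma\bar V\kappa'\delta}{2R}.$$

Let $\mathrm F$ be threshold-closed with $d_{\mathrm F}^{\pi,c}<\epsilon'$. Call a set $U\subset Z$ *available* if $\bar V\mathbf 1_U$ lies in the closure of $\mathrm F$. The empty set is available. The backup of $\bar V\mathbf 1_U$ is $\gamma\bar V\psi_U$, where
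$$\psi_U=\kappa'\mathbf 1_{U_0}+P\mathbf 1_U .$$

**Step 1: thresholding.** If $U$ is available, continuity of the backup gives $f\in\mathrm F$ with $\|f-\gamma\bar V\psi_U\|_1<\epsilon'$. For any level $t$, the set $\{f>\gamma\bar Vt\}$ is available. Consider the points where $|\psi_U-t|\ge\kappa'/2$. By Markov's inequality, this set and $\{\psi_U>t\}$ disagree on such points of total mass at most $\delta/R$. That is at most $\delta|\Gamma|$ points.

Say that a set *matches* a pattern on a layer with loss $\ell$ if, for each $j$, it coincides with the $+1$ set of the pattern on all but $\ell|\Gamma|$ cells $(j,v)$. Taking $U=\emptyset$ and $t=\kappa'/2$ gives an available set that matches $h_{(0,0)}$ with loss $\delta$.

**Step 2: making a move.** Let $U$ be available and match $h_q$ with loss $2\delta$. By (4), outside $2\delta|\Gamma|$ cells for each $j$ and each layer,
$$\psi_U=\tfrac2{|\Sigma|}\mathbf 1\{b_{A_cq}=1\}\ \text{ on }E_c,\qquad\psi_U=\kappa'+\tfrac2{|\Sigma|}\mathbf 1\{b_{A_gq}=1\}\ \text{ on }E_g .$$
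The level $t=\kappa'/2$ yields $b_{A_cq}$ on $E_c$ and the constant $+1$ on $E_g$. The level $t=2/|\Sigma|+\kappa'/2$ yields the constant $-1$ on $E_c$ and $b_{A_gq}$ on $E_g$. Both levels have margin at least $\kappa'/2$.

So for either $r$, some available set $U'$ matches $b_{A_rq}$ on $E_r$ and a constant pattern on $E_{\bar r}$, each with loss $3\delta$. Let $\iota=1$ if that constant is $+1$, and $\iota=0$ otherwise.

**Step 3: correcting errors.** Fix $j$. Let $\phi$ be the average of the indicators of the exceptional vertices in the two layers. By Lemma 3(a), $M\phi(v)\le9\delta$ for all but $\delta|\Gamma|$ vertices. On the corresponding cells of $H$, with $\Psi$ defined from $A_rq$ as in Appendix C,
$$\Big|\psi_{U'}-\frac\iota2-\frac{1+\Psi}4\Big|\le9\delta+\kappa' .$$
By (5), the level $t=\iota/2+59/120$ yields $h_{A_rq}$ with margin at least $1/120-9\delta-\kappa'\ge\kappa'/2$. Hence some available set matches $h_{A_rq}$ with loss $2\delta$.

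**Step 4: counting.** By induction, for each $y\in\Omega_0$ some available set $U_y$ matches $h_{(0,y)}$ with loss $2\delta$. Let $y\ne y'$. By Lemma 3(b) and the formula on $E_c$ in Step 2, the functions $\psi_{U_y}$ and $\psi_{U_{y'}}$ differ by $2/|\Sigma|$ at $|\Gamma|/40$ or more points.

The two backups are therefore at $L^1$ distance at least $\gamma\bar V/(20R|\Sigma|)\ge3\epsilon'$. Their approximants in $\mathrm F$ are more than $\epsilon'$ apart. There are at least $2^{N/(4R)}$ of them, and (1) completes the proof. ∎

## Appendix E. Upper Bounds

### E.1 Proof of Proposition 1

Take a finite family $\mathcal O$ of $\gamma$-contractions, in supremum norm, of the set of $[0,\bar V]$-valued functions. The class $\{T_1\cdots T_K0:T_i\in\mathcal O\}$ has at most $|\mathcal O|^K$ members. It is closed within $\epsilon$ under each $T\in\mathcal O$, because
$$\|TT_1\cdots T_K0-TT_1\cdots T_{K-1}0\|_\infty\le\gamma^K\bar V\le\epsilon .$$

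For $\mathrm F_1$, use the optimality operators at an $\epsilon$-net of the multipliers in $\ell_1$. Such a net needs at most $(1+2B/\epsilon)^m$ points, and rounding a multiplier to it changes a backup by at most $\epsilon$. For $\mathrm F_2$, use the at most $(m+1)|\mathrm F_1|$ evaluation operators in the statement. ∎

### E.2 Proof of Proposition 2

Let $\mathcal K:L^2(\mu_{\mathrm X})\to L^2(\mu)$ be given by $(\mathcal Kv)(x,a)=\mathbb E[v(x')\mid x,a]$. Its kernel is a probability density bounded by $L$, so its squared Hilbert–Schmidt norm is at most $L$. Put $d=\lfloor L\bar V^2/\epsilon^2\rfloor$. The $(d+1)$-st singular value is at most $\sqrt{L/(d+1)}<\epsilon/\bar V$.

Take the span of the $m+1$ costs and the first $d$ left singular functions, and let $\mathrm F$ be this span clipped to $[0,\bar V]$. Clipping is monotone, so $\dim_{\mathrm F}\le m+1+d$.

Every Bellman backup, and every $Q_r^\pi$, takes values in $[0,\bar V]$ and equals a combination of the costs plus $\gamma\mathcal Kv$ with $0\le v\le\bar V$. Its $L^2$ distance from the span is at most $\bar V\sqrt{L/(d+1)}<\epsilon$. Clipping the approximant does not increase this distance. ∎

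## Appendix F. The Driving Example: Proof of Theorem 4

Let $Z_0,Z_1$ be the two halves of $Z$, and write $r_0=c$ and $r_1=g$. The cost $r_i$ has $\alpha=1/4$ and $u=3y_1/4$ on $Z_i$, and it vanishes on $Z_{1-i}$. Expectations below are over a uniform preview $y$.

Let $\Phi$ be the transition operator of the preview. It is a shift composed with the noise operator of correlation $1/3$, so $\Phi y_k=y_{k+1}/3$. Bonami's hypercontractive inequality (O'Donnell, 2014, Chapters 9–10) states that the noise operator of correlation $\varrho$ is a contraction from $L^p$ to $L^q$ whenever $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$. It extends to the infinite product by martingale convergence. The shift preserves the uniform measure, so
$$\|\Phi e\|_{L^4}\le\|e\|_{L^{4/3}} .\tag{6}$$

Put $\eta=2\cdot10^{-7}\gamma$. Say that $\pi$ *follows $y_k$ on $Z_i$* if $\mathbb E\,e_{\pi,y_k}(i,y)\le\delta$.

**Step 1: starting.** Consider an $\eta$-run whose first letter is $c$. By Lemma 1(d), inequality (2) and $\nu(Z_0)=1/2$, the resulting policy departs from $y_1$ on $Z_0$ with mean probability at most $12\eta\le\delta$. So it follows $y_1$ on $Z_0$.

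**Step 2: advancing.** Suppose $\pi$ follows $y_k$ on $Z_i$, and put $e=e_{\pi,y_k}(i,\cdot)$. By Lemma 1(a) and (c), the gap of $Q_{r_i}^\pi$ on $Z_{1-i}$ satisfies
$$\Big|\Delta-\frac\gamma{48}\,y_{k+1}\Big|\le\frac{3\gamma}4\,\Phi e .$$
Hence $y_{k+1}\Delta\ge\gamma/96$ on the set $S=\{\Phi e\le1/72\}$. Since $0\le e\le1$, Markov's inequality and (6) give
$$\Pr(S^c)\le72^4\big(\mathbb E\,e^{4/3}\big)^3\le72^4\delta^3\le\delta/2 .$$
If $\operatorname{Reg}(\pi',Q_{r_i}^\pi)\le\eta$, then (2) gives
$$\mathbb E\big[\mathbf 1_S\,e_{\pi',y_{k+1}}(1-i,y)\big]\le192\,\eta/\gamma\le\delta/2.$$
So $\pi'$ follows $y_{k+1}$ on $Z_{1-i}$.

**Step 3: separation.** By induction, every $\eta$-run along $c(cg)^k$ ends in a policy $\pi$ that follows $y_{2k+1}$ on $Z_0$. By Step 2, the gap of $Q_c^\pi$ on $Z_1$ has sign $y_{2k+2}$ and size at least $\gamma/96$, except with probability $\delta/2$.

Distinct coordinates of $y$ disagree with probability $1/2$. So for two different values of $k$, the gaps have opposite signs, with this margin, on a set of $\nu$-measure at least $\frac12(\frac12-\delta)\ge\frac15$. By (3), the two value functions are at distance at least $\gamma/480\ge\eta$.

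Since $\epsilon\le\eta/3$, Lemma 2(b) shows that every $\epsilon$-closed class has an infinite $(\eta/3)$-separated subset. By (1), its pseudo-dimension is infinite. The last claim of the theorem follows from Lemma 2(a). ∎
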